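# Pfaffian Mixed Graph Models: Exact Likelihoods at Any Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed cumulative distribution networks build a distribution that is Markov with respect to any given acyclic directed mixed graph (ADMG) from local, variation independent factors. Their likelihood is tractable at low tree-width, and we show that it is #P-hard in general. We give a construction without this restriction. It takes an arbitrary kernel for each vertex and a bivariate copula, within an explicit range, for each bi-directed edge. For every ADMG, and for discrete, continuous or mixed variables, the likelihood is the product of the kernels times the square root of one determinant. The distributions are Markov and nested Markov, and are generically faithful in the finite case. In bi-directed graphs the chosen copulas are exactly the copulas of the edge marginals. Measured in trace norm, the range has the best order in the maximum degree that any construction can have.

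## 1 Contribution

Acyclic directed mixed graphs describe the independencies that remain when some variables of a directed acyclic graph (DAG) are hidden [20]. Using them as statistical models requires likelihood functions that satisfy these independencies and that can be evaluated.

Silva, Blundell and Teh [26] introduced the mixed cumulative distribution network (MCDN), building on [13]. Their main result produces a Markov distribution for any ADMG from variation independent local factors. The factors are cumulative distribution functions (CDFs), so the likelihood is a mixed derivative or difference over a whole district. Junction tree methods compute it in time exponential in the tree-width [14]. Auxiliary variable samplers have been used to avoid computing it [25].

Other parameterizations leave this difficulty in place. The complete parameterizations of discrete ordinary and nested Markov models [5, 21, 6, 7, 8] can need exponentially many parameters even on a tree. Gaussian copulas give cubic-time likelihoods for continuous variables, with one number per edge, but for discrete variables they lead to the high-dimensional integrals of the probit model [27]. The closest tractable discrete models are determinantal point processes with sparse kernels, which are binary and bi-directed [29, 24].

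The contribution of this paper is to remove the tree-width restriction, for all ADMGs and all types of variable. Our probability function is

$$
p(x)=\sqrt{\det\big(I-H(x)B\big)}\ \prod_{v}p_v(x_v\mid x_{pa(v)}). \tag{1}
$$

Here $H(x)$ and $B$ are skew-symmetric matrices supported on the bi-directed edges. The matrix $B$ does not depend on $x$, and each entry of $H(x)$ encodes one bivariate dependence, which need not belong to a parametric family. We prove the following.

- The function (1) is Markov and nested Markov. It can be evaluated in cubic time, as can its marginal on any ancestral set (Theorem 1). The corresponding problem for MCDNs is #P-hard (Proposition 1).
- For finite state spaces, almost every such distribution has no independencies beyond those of the graph (Proposition 4).
- The edge parameters can be chosen independently, in ranges that depend on the degrees and not on the number of variables. In trace norm the radius is of order $1/\Delta$, where $\Delta$ is the maximum bi-directed degree (Theorem 2). No construction achieves a larger order (Proposition 5).

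We know of no earlier family that combines the Markov property on arbitrary graphs, freely specified edge marginals and an exact polynomial-time likelihood. The family does not contain all MCDNs: its copula densities are bounded, and it has no separate parameters for cliques of three or more vertices.

The algebraic tool is a classical Pfaffian summation identity [28]. The use of signs to replace a sum over matchings by a determinant goes back to Godsil and Gutman [10]. For binary variables on a bi-directed graph, our distributions are Pfaffian point processes [2], as Appendix B explains.

Section 2 reviews mixed graphs and MCDNs. Section 3 gives the construction, and Section 4 gives its copula form and parameter ranges. Examples are in Section 5, and Section 6 concludes.

## 2 Mixed Graphs and the Cost of Cumulative Distribution Networks

Let $\mathcal G$ be an ADMG with vertex set $V$, and let $\mathcal G_A$ be the subgraph induced by $A\subseteq V$. The *districts* of $\mathcal G_A$ are the connected components of its bi-directed part. We write $pa(A)=\bigcup_{v\in A}pa(v)$, a set that may intersect $A$. The set $an(A)$ consists of $A$ and its ancestors, and $A$ is *ancestral* if $an(A)=A$.

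We assume that there is at least one bi-directed edge. Let $d_v$ be the number of bi-directed edges at $v$, let $\Delta=\max_v d_v$, and let $\rho\le\Delta$ be the largest eigenvalue of the bi-directed adjacency matrix $\Gamma$. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$.

Each $X_v$ takes values in a standard Borel space with a $\sigma$-finite measure $\mu_v$. A *probability function* is a density for the product measure, so mass functions are included. It is *Markov* with respect to $\mathcal G$ if every m-separation in $\mathcal G$ gives a conditional independence.

The *nested Markov* property [22] adds the Verma constraints. We use its recursive definition [8, Definition 3.3]. A kernel for $X_A$ given $X_{pa(A)\setminus A}$ is nested Markov if $|A|=1$, or if both of the following hold:

- when $\mathcal G_A$ has several districts, the kernel is a product of nested Markov kernels, one for each district;
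- for each nonempty $A'\subsetneq A$ that is ancestral in $\mathcal G_A$, the marginal on $A'$ depends only on $x_{A'\cup pa(A')}$ and is nested Markov.

On a bi-directed graph, the copula MCDN of [26] with one copula per edge has CDF

$$
F(x)=\prod_{u\leftrightarrow v}C_{uv}(a_u,a_v)\prod_v a_v,\qquad a_v=F_v(x_v)^{1/(d_v+1)}. \tag{2}
$$

Evaluating $F$ is easy, but passing to the mass function is not.

**Proposition 1.** *Computing the probability of one observation under (2) is #P-hard. This holds for binary variables, planar bipartite graphs with $\Delta\le3$, copulas $C_{uv}(s,t)=st\{1+\theta_{uv}(1-s)(1-t)\}$, and rational parameters.*

All proofs are given in Appendix A.

## 3 Pfaffian Mixed Graph Models

Section 3.1 lists three identities that imply the Markov properties. Section 3.2 constructs functions satisfying them when the values of the parents are held fixed. Section 3.3 treats general graphs.

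### 3.1 District factorization

Consider non-negative measurable functions $Q_A(x)$, for $A\subseteq V$, with $Q_\emptyset=1$ and the following properties.

- **(K1)** $Q_A$ depends only on $x_{A\cup pa(A)}$.
- **(K2)** $Q_A=\prod_D Q_D$, where $D$ ranges over the districts of $\mathcal G_A$.
- **(K3)** $\int Q_A\,d\mu_v=Q_{A\setminus v}$ whenever $v\in A$ has no child in $A$.

The next statement is a convenient form of known factorization results [20, 8, 22].

**Proposition 2.** *Under (K1)–(K3), $Q_V$ is a probability function that is Markov and nested Markov with respect to $\mathcal G$. Its marginal on any ancestral set $A$ is $Q_A$.*

### 3.2 Models without directed edges

Let $\mathcal G$ be bi-directed, and let $P_v=p_v\mu_v$ be arbitrary univariate distributions. An *edge term* for $u\leftrightarrow v$ is a bounded measurable function $h_{uv}(x_u,x_v)$ such that

$$
\int h_{uv}\,dP_u=0\quad\text{for all }x_v,\qquad \int h_{uv}\,dP_v=0\quad\text{for all }x_u. \tag{3}
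$$

The symbols $h_{uv}$ and $h_{vu}$ denote the same function of $x$. We want a Markov distribution whose marginal on each edge is $p_up_v(1+h_{uv})$.

Two simple choices fail. Multiplying $\prod_v p_v$ by $\prod(1+h_{uv})$ generally makes the ends of a three-vertex path dependent. Multiplying it by $1+\sum h_{uv}$ generally makes the two end pairs of a five-vertex path dependent.

A *weighting* is a real skew-symmetric matrix $B$ with $B_{uv}\ne0$ exactly when $u\leftrightarrow v$. Given a weighting, define the skew-symmetric matrix $H(x)$ by

$$
H_{uv}=h_{uv}/B_{uv}\quad\text{if }u\leftrightarrow v,\qquad H_{uv}=0\quad\text{otherwise}.
$$

Write $H_S$ and $B_S$ for principal submatrices. The Pfaffian $\operatorname{Pf}(H_S)$ is the sum, over the perfect matchings of the ordered set $S$, of the product of the entries $H_{uv}$, $u<v$, on the matched pairs. The sign of a matching is $-1$ raised to its number of crossings. The Pfaffian is $1$ for $S=\emptyset$ and $0$ for odd $|S|$. Put

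$$
W_A(x)=\sum_{S\subseteq A}\operatorname{Pf}(H_S(x))\operatorname{Pf}(B_S). \tag{4}
$$

Each variable enters at most one factor of any term of the first Pfaffian, which makes marginalization easy. The second Pfaffian cancels the signs that would otherwise prevent factorization over districts.

**Proposition 3.** *The functions (4) have the following properties.*

*(a) $W_{\{v\}}=1$, and $W_{\{u,v\}}=1+h_{uv}$ if $u\leftrightarrow v$.*

*(b) $W_A=\prod_D W_D$ over the districts $D$ of $\mathcal G_A$.*

*(c) $\int W_A\,dP_v=W_{A\setminus v}$ for every $v\in A$.*

*(d) If $\|H(x)\|\,\|B\|<1$, then $W_A(x)=\sqrt{\det(I-H_A(x)B_A)}>0$.*

*(e) Suppose that this inequality holds for all $x$. Under the probability function $W_V\prod_v p_v$, and for sets $E_v$ with $P_v(E_v)>0$,*

$$
P(X_v\in E_v\text{ for all }v)=\sqrt{\det(I-\bar HB)}\ \prod_vP_v(E_v),
$$

*where $\bar H$ is the mean of $H$ under $\prod_vP_v(\cdot\mid E_v)$.*

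By (e), the CDF and the likelihood of censored or partly missing observations have the same form as the density. They require only univariate and bivariate integrals.

### 3.3 The general case

For a general ADMG we borrow the device of artificial parent copies from [26]. Let $y$ be a second copy of $x$. Choose arbitrary conditional probability functions $p_v(x_v\mid y_{pa(v)})$. For each $u\leftrightarrow v$, choose a bounded measurable function

$$
h_{uv}(x_u,x_v\mid y_{pa(u)\cup pa(v)})
$$

that satisfies (3) for every $y$, relative to $p_u(\cdot\mid y)$ and $p_v(\cdot\mid y)$. For fixed $y$, Section 3.2 defines $H(x\mid y)$ and $W_A(x\mid y)$. We call the choice *admissible* for the weighting $B$ if

$$
\|H(x\mid y)\|\,\|B\|<1\qquad\text{for all }x,y. \tag{5}
$$

Finally we identify the two copies and write $H(x)=H(x\mid x)$.

**Theorem 1.** *For any ADMG $\mathcal G$ and any admissible choice, the following hold.*

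*(a) The function (1) is a probability function. It is Markov and nested Markov with respect to $\mathcal G$.*

*(b) Its marginal on an ancestral set $A$ is*

$$
Q_A(x)=\sqrt{\det\big(I-H_A(x)B_A\big)}\ \prod_{v\in A}p_v(x_v\mid x_{pa(v)}). \tag{6}
$$

*(c) Suppose that $T$ is a district of $\mathcal G_{an(T)}$ and has no children in $an(T)$. Then $X_T$ given $X_{pa(T)}$ has probability function $Q_T$, defined by (6). This equals $p_v$ if $T=\{v\}$, and $p_up_v(1+h_{uv})$ if $T=\{u,v\}$.*

*(d) After one evaluation of each $p_v$ and $h_{uv}$, computing (1) or (6) takes $O(\sum_D|D|^3)$ arithmetic operations and one square root. The sum is over the districts of $\mathcal G$.*

Part (c) applies to every vertex and every bi-directed edge of a bi-directed graph, or of a type IV chain graph [4]. Along a topological order, ratios of the marginals (6) give the distribution of each variable given its predecessors. For finite state spaces this yields an exact polynomial-time sampler.

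For finite state spaces, take as coordinates the tables $p_v$ and $k_{uv}=p_up_vh_{uv}$. Condition (3) says that $k_{uv}(\cdot,\cdot\mid y)$ has zero row and column sums. For fixed $B$, the admissible choices with all $p_v>0$ therefore form a nonempty open subset of an affine space.

**Proposition 4.** *Let every variable have finitely many states, and at least two. Fix any weighting $B$. For Lebesgue-almost every point of this open set, the conditional independencies of (1) are exactly the m-separations of $\mathcal G$.*

## 4 Copula Models and Parameter Ranges

Condition (3) ties $h_{uv}$ to $p_u$ and $p_v$. As in [26], copulas remove the tie. Let the variables be real-valued, with conditional CDFs $F_v(\cdot\mid y)$, and put

$$
U_v(x_v,r\mid y)=(1-r)F_v(x_v-\mid y)+rF_v(x_v\mid y).
$$

If $X_v$ has CDF $F_v(\cdot\mid y)$ and $R$ is an independent uniform variable, then $U_v(X_v,R\mid y)$ is uniform [23].

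For each edge choose a copula density $c_{uv}$, in a version that integrates to one in each argument for every value of the other. It may depend on $y_{pa(u)\cup pa(v)}$. Define

$$
h_{uv}=\int_0^1\!\!\int_0^1c_{uv}\big(U_u(x_u,r\mid y),U_v(x_v,r'\mid y)\big)\,dr\,dr'-1. \tag{7}
$$

For continuous variables this is $c_{uv}(F_u,F_v)-1$. For discrete variables it requires four values of the copula. In every case (3) holds, and $h_{uv}$ inherits any bound on $|c_{uv}-1|$, whatever the vertex kernels are.

It remains to guarantee (5) by a separate condition on each edge.

**Theorem 2.** *For any ADMG and any vertex kernels, each of the following gives an admissible choice.*

*(a) $|h_{uv}|<1/(d_ud_v)$ on every edge, with any weighting whose entries are $B_{uv}=\pm(d_ud_v)^{-1/2}$.*

*(b) $\Delta\ge2$ and $|h_{uv}|<1/(2\rho\sqrt{\Delta-1})$ on every edge, with a $\pm1$ weighting that depends only on $\mathcal G$.*

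*(c) $h_{uv}=\langle\varphi_u,\Theta_{uv}\varphi_v\rangle$ on every edge, where each $\varphi_v(x_v\mid y_{pa(v)})$ lies in the unit ball of $\mathbb R^k$ or $\ell^2$, and*

$$
\|\Theta_{uv}\|_1<\frac1{16(\sqrt\Delta+1)^2},
$$

*with a $\pm1$ weighting that depends only on $\mathcal G$ and the $\Theta_{uv}$.*

In (a) and (b) the weighting is fixed in advance, and the vertex kernels and edge copulas are variation independent. In (c) the matrices $\Theta_{uv}$ also vary independently, but the signs are chosen after them.

Part (c) does not depend on the dimension of the features. For example, take $\varphi(s)=(\sqrt6/\pi)(j^{-1}\cos\pi js)_{j\ge1}$, averaged over $r$ as in (7). Then (c) covers all copula densities of the form

$$
1+\sum_{j,l\ge1}\theta_{jl}\cos(\pi js)\cos(\pi lt),\qquad \sum_{j,l}jl\,|\theta_{jl}|\le\frac1{27(\sqrt\Delta+1)^2}.
$$

Some restriction on the edge terms is forced by the Markov property itself. For a bi-directed graph, call $\varepsilon$ *feasible* if, for all state spaces, all $P_v$ and all edge terms with $|h_{uv}|\le\varepsilon$, some Markov distribution has the edge marginals $p_up_v(1+h_{uv})$. Let $\varepsilon^*(\mathcal G)$ be the supremum of the feasible values. We can determine it up to an absolute constant for every graph.

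**Proposition 5.** *For every bi-directed graph,*

$$
\frac1{4\pi\rho}\le\varepsilon^*(\mathcal G)\le\frac1\rho .
$$

*The upper bound already holds for uniform $X_v\in\{-1,1\}$ and $h_{uv}=-\varepsilon x_ux_v$.*

These last edge terms have the form in Theorem 2(c), with $\|\Theta_{uv}\|_1=\varepsilon$. On a regular graph $\rho=\Delta$. Hence, on every regular graph, the radius in (c) is within a factor $16(1+\Delta^{-1/2})^2$ of the best possible for any construction, tractable or not. The radius in (b) is within a factor $2\sqrt{\Delta-1}$ of $\varepsilon^*$. The lower bound in Proposition 5 uses a different construction, for which we claim no fast likelihood.

For estimation with $B$ fixed, Jacobi's formula gives

$$
\frac{\partial\log W_V}{\partial H_{uv}}=\big[B(I-HB)^{-1}\big]_{uv},
$$

where $H_{vu}=-H_{uv}$ varies with $H_{uv}$. One matrix inversion thus gives the derivatives for all edges. Moreover, (4) is affine in the collection of edge terms at any one vertex, and (5) is a convex constraint on them. Updating these terms with all other parameters fixed is therefore a concave maximization of the log-likelihood.

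## 5 Examples

**Forests and a cycle.** A forest has at most one perfect matching. If the bi-directed part is a forest, then $W_V=\sum_M\prod_{e\in M}h_e$ over all matchings $M$, and $B$ cancels. On the cycle $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow1$,

$$
W_V=1+h_{12}+h_{23}+h_{34}+h_{14}+(1+r)h_{12}h_{34}+(1+r^{-1})h_{14}h_{23},
$$

where $r=B_{14}B_{23}/(B_{12}B_{34})$. The weighting affects only the four-way interaction, which the Markov property leaves free.

**Negative dependence.** Take uniform $\pm1$ variables on a $\Delta$-regular bi-directed graph with $\Delta\ge2$, and let $a=2^{-1/(\Delta+1)}$. Under (2), the correlation on an edge is $C_{uv}(a,a)/a^2-1$. The Fréchet bounds $2a-1\le C_{uv}(a,a)\le a$ confine it to

$$
[-\kappa^2,\kappa],\qquad \kappa=2^{1/(\Delta+1)}-1.
$$

Negative correlations are therefore $O(\Delta^{-2})$. Related bounds for products of copulas appear in [18].

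In our model, $h_{uv}=\theta x_ux_v$ gives correlation $\theta$ on every edge. The weighting used for Theorem 2(b) has $\|B\|\le2\sqrt{\Delta-1}$, and here $H=\theta\operatorname{diag}(x)B\operatorname{diag}(x)$. Every $|\theta|<1/(4(\Delta-1))$ is therefore admissible. For $\Delta=3$, the Pfaffian model covers $(-0.125,0.125)$, while (2) is confined to approximately $[-0.036,0.189]$.

## 6 Conclusion

Every ADMG carries a locally parameterized family of Markov distributions with an exact cubic-time likelihood, for any mixture of discrete and continuous variables. The tree-width restriction on MCDNs comes from multiplying CDFs, and is not forced by the Markov property.

Two questions remain open. One is whether an exact polynomial-time likelihood is compatible with freely specified marginals on larger cliques. The other is whether it can be achieved for all edge terms bounded by a constant times $1/\rho$, where Proposition 5 shows that Markov distributions exist.

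## Appendix A – Proofs

**Proof of Proposition 1.** Counting vertex covers, or equivalently independent sets, is #P-hard on 3-regular planar bipartite graphs [30]. Take such a graph and discard any repeated edges, which does not change the count. Let $e(S)$ be the number of edges inside $S$.

Choose rationals $s\in(0,1/2]$ and $\gamma\in[1,3/2]$. Let $X_v\in\{0,1\}$ with $P(X_v=0)=q=s^{12}$. At $x_v=0$, the quantity $a_v$ in (2) equals $\alpha_v=s^{12/(d_v+1)}$, which is rational and at most $1/8$. Put

$$
\theta_{uv}=\frac{\gamma-1}{(1-\alpha_u)(1-\alpha_v)}\in[0,1].
$$

Then $C_{uv}(\alpha_u,\alpha_v)=\gamma\alpha_u\alpha_v$, so (2) gives $P(X_S=0)=q^{|S|}\gamma^{e(S)}$. By inclusion–exclusion,

$$
P(X_V=1)=\sum_{S\subseteq V}(-q)^{|S|}\gamma^{e(S)}.
$$

The right-hand side is a polynomial of degree $O(|V|)$ in each of $q$ and $\gamma$. Its values on a rational grid of polynomial size determine it by interpolation. Its value at $(q,\gamma)=(-1,0)$ is the number of independent sets. $\Box$

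The next proof uses the following result.

**Augmentation criterion** [20]. *Let $S,T,Z$ be disjoint and let $A=an(S\cup T\cup Z)$. Join two vertices of $A$ by an undirected edge if $\mathcal G_A$ has a path between them whose interior vertices are all colliders. Then $S$ and $T$ are m-separated given $Z$ if and only if $Z$ separates them in this undirected graph.*

**Proof of Proposition 2.** Let $A'$ be ancestral in $\mathcal G_A$, and remove the vertices of $A\setminus A'$ in reverse topological order. Each has no child in the current set when it is removed. By (K3),

$$
\int Q_A\,d\mu_{A\setminus A'}=Q_{A'}. \tag{8}
$$

Taking $A'=\emptyset$ and using (K1) shows that $Q_A$ is a kernel for $X_A$ given $X_{pa(A)\setminus A}$. Taking $A=V$ gives the statement about marginals. Induction on $|A|$, using (K1), (K2) and (8), shows that every $Q_A$ is nested Markov.

Now let $S$ and $T$ be m-separated given $Z$, and let $A=an(S\cup T\cup Z)$. For each district $D$ of $\mathcal G_A$, the set $D\cup pa(D)$ is complete in the augmented graph. By (K1) and (K2), the marginal $Q_A$ factorizes over complete sets of that graph. Factorization implies the undirected global Markov property [16, Proposition 3.8]. Hence $X_S$ and $X_T$ are independent given $X_Z$. $\Box$

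**Proof of Proposition 3.** Part (a) is immediate from (4).

(b) Reordering $S$ multiplies both Pfaffians by the same sign, so their product does not depend on the order. List $S$ one district at a time. Both matrices become block diagonal, and

$$
\operatorname{Pf}(H_S)\operatorname{Pf}(B_S)=\prod_D\operatorname{Pf}(H_{S\cap D})\operatorname{Pf}(B_{S\cap D}).
$$

Summing over $S\subseteq A$ gives (b).

(c) If $v\in S$, each term of $\operatorname{Pf}(H_S)$ has exactly one factor that involves $x_v$. By (3), the term integrates to zero. The terms with $v\notin S$ do not involve $x_v$, and they sum to $W_{A\setminus v}$.

(d) We include a proof of the summation identity. Let

$$
M=\begin{pmatrix}H_A&I\\-I&-B_A\end{pmatrix}.
$$

Index the first block by $v\in A$ and the second by copies $v'$. Take the Pfaffian in the interleaved order $1,1',2,2',\dots$.

A matched pair $\{v,v'\}$ has weight one and crosses no other pair. Group the matchings by the set $S$ of vertices not matched to their own copies. The group of $S$ contributes the Pfaffian of $H_S\oplus(-B_S)$ in interleaved order. This is zero for odd $|S|$. For $|S|=2m$, separating the two blocks takes $m(2m-1)$ transpositions and gives the sign $(-1)^m$. Since $\operatorname{Pf}(-B_S)=(-1)^m\operatorname{Pf}(B_S)$, the signs cancel. Hence $\operatorname{Pf}M=W_A$.

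The two lower blocks of $M$ commute, so

$$
W_A^2=\det M=\det(I-H_AB_A).
$$

Replace $H$ by $tH$ for $t\in[0,1]$. Since $\|tH_AB_A\|\le\|H\|\,\|B\|<1$, the determinant never vanishes. The corresponding $W_A$ is real, is continuous in $t$, and equals one at $t=0$. It is therefore positive at $t=1$.

(e) Each term of (4) is a product of functions of disjoint pairs of variables. Averaging under a product measure therefore replaces $H$ by $\bar H$. By convexity of the norm, $\|\bar H\|\,\|B\|<1$, and the argument for (d) applies to $\bar H$. $\Box$

**Proof of Theorem 1.** For every $A\subseteq V$, put

$$
Q_A(x)=W_A(x\mid x)\prod_{v\in A}p_v(x_v\mid x_{pa(v)}).
$$

By Proposition 3(d), this is non-negative and equals (6). The function $W_A(x\mid y)$ depends only on $x_A$ and $y_{pa(A)}$, which gives (K1). Proposition 3(b) gives (K2).

If $v\in A$ has no child in $A$, then $v\notin pa(A)$. All conditioning arguments in $Q_A$ then stay fixed while $x_v$ is integrated, so Proposition 3(c) gives (K3). Parts (a) and (b) now follow from Proposition 2.

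For (c), let $A=an(T)$. Both $A$ and $A\setminus T$ are ancestral, and $Q_A=Q_TQ_{A\setminus T}$ by (K2). Thus $Q_T$ is the conditional probability function of $X_T$ given $X_{A\setminus T}$. It depends on the conditioning variables only through $x_{pa(T)}$. Proposition 3(a) gives its form for $|T|\le2$.

For (d), the matrix $I-H_AB_A$ is block diagonal over districts, and Gaussian elimination applies to each block. $\Box$

**Proof of Proposition 4.** Put $K_{uv}=k_{uv}/B_{uv}$ on the bi-directed edges, and $K_{uv}=0$ elsewhere. Then

$$
p(x)=\sum_{S\subseteq V}\operatorname{Pf}(K_S)\operatorname{Pf}(B_S)\prod_{v\notin S}p_v. \tag{9}
$$

This is a polynomial on the whole affine space of tables.

Label two states of each variable by $\pm1$. Suppose that $i$ and $j$ are m-connected given $Z$, and let

$$
f=\det\big[P(X_i=s,X_j=t,X_Z=1)\big]_{s,t=\pm1}.
$$

The polynomial $f$ vanishes whenever $X_i$ and $X_j$ are independent given $X_Z$. There are finitely many triples $(i,j,Z)$, and m-connected sets contain an m-connected pair. It therefore suffices to find one point of the affine space, admissible or not, at which $f\ne0$.

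*Step 1: an induced forest.* Let $A=an(\{i,j\}\cup Z)$. Among the paths from $i$ to $j$ in $\mathcal G_A$ with no non-collider in $Z$, choose a shortest one, $\pi$. Such paths exist, since any m-connecting path is one.

No bi-directed edge joins two non-consecutive vertices of $\pi$. Such an edge would give a shorter path on which every remaining vertex of $Z$ is still a collider. The bi-directed edges of $\mathcal G$ among the vertices of $\pi$ therefore form a forest $\mathcal F$.

Delete all other bi-directed edges. This preserves both $\pi$ and $A$. Splitting $\pi$ at its non-colliders gives a path avoiding $Z$ in the augmented graph, so $i$ and $j$ remain m-connected. Replace each edge $e$ of $\mathcal F$ by a new common parent $\xi_e$ of its endpoints. In the resulting DAG, $i$ and $j$ are d-connected given $Z$.

*Step 2: a tree.* This reduction is standard; compare [19]. In the DAG, choose a d-connecting path with the fewest colliders. From each collider choose a directed path, possibly of length zero, that meets $Z$ exactly at its last vertex.

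Suppose that the directed path from a collider $c$ returns to the main path, first at $w$. Replace the section between $c$ and $w$ by this directed path. The result is d-connecting, and $c$ is no longer a collider. If $w$ has become a new collider, then the discarded section contained a further collider, since otherwise it would be directed from $w$ to $c$ and would close a directed cycle. The number of colliders thus falls, a contradiction.

If two of the directed paths meet, rerouting through their first meeting point replaces at least two colliders by one. Hence the chosen paths together form a tree.

*Step 3: a distribution.* Give each vertex $v$ of the DAG the values $\pm1$, with conditional probability $(1+x_vm_v)/2$. Here $m_v$ is the mean of its parents in the tree, and is zero if there are none. Each $\xi_e$ is then an independent fair sign.

For $v\in V$, write $m_v=m_v^0+\sum_e\lambda_{ev}\xi_e$, where $m_v^0$ involves only parents in $V$. Expand the product of the conditional probabilities and average over the $\xi_e$. A term survives only if each $\xi_e$ is selected by both endpoints of $e$ or by neither. The marginal on $V$ is therefore

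$$
\sum_{M}\ \prod_{e\in M}k_e\prod_{v\text{ not covered by }M}p_v,
$$

where $M$ ranges over the matchings of $\mathcal F$, and

$$
p_v=\tfrac12(1+x_vm_v^0),\qquad k_e=\tfrac14\lambda_{eu}\lambda_{ev}x_ux_v\quad\text{for }e=\{u,v\}.
$$

Set $k_e=0$ outside $\mathcal F$. Give states other than $\pm1$ zero entries, and treat them as $+1$ when they occur as parent values. These tables are a point of the affine space.

If $\operatorname{Pf}(K_S)\neq0$, then $S$ consists of vertices of $\pi$. It therefore induces a bi-directed forest in $\mathcal G$, with a unique perfect matching $M$, and $\operatorname{Pf}(K_S)\operatorname{Pf}(B_S)=\prod_{e\in M}k_e$. So the marginal above is exactly (9).

*Step 4: dependence.* Suppose that the main path has $m$ colliders. Removing them leaves $m+1$ sections, each of which copies its own independent fair sign. The first sign is $X_i$ and the last is $X_j$. Each collider is copied to a vertex of $Z$. Given the adjacent signs $s$ and $t$, it equals one with probability $L_{st}=(2+s+t)/4$. All other vertices of $Z$ are independent fair signs.

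The matrix defining $f$ is thus a positive multiple of $L^m$. Since $\det L=-1/4$, we have $f\ne0$. $\Box$

The proof of Theorem 2 uses two known results.

**Orientation bound** [11, 12]. *A graph of maximum degree $\Delta\ge2$ has a $\pm1$ weighting $B$ with $\|B\|\le2\sqrt{\Delta-1}$.*

Indeed, [11, Corollary 1.2] gives a weighting whose norm is at most the largest root of the matching polynomial, and [12] bounds that root.

**Selection bound** [3, Theorem 2.1]. *Let $Y_1,\dots,Y_m$ be independent random positive semidefinite Hermitian matrices, each taking finitely many values. Suppose that $\sum_l\mathbb EY_l\preceq I$ and $\mathbb E\operatorname{tr}Y_l\le\delta$ for all $l$. Then $\|\sum_lY_l\|\le(1+\sqrt\delta)^2$ with positive probability.*

This extension of [17] to higher rank is due to Cohen and to Brändén.

**Proof of Theorem 2.** If the entries of a matrix are bounded in absolute value by those of a non-negative matrix, then its norm is at most the norm of that matrix.

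(a) Let $N$ have entries $(d_ud_v)^{-1/2}$ on the bi-directed edges and zero elsewhere. The inequality $2|z_uz_v|/\sqrt{d_ud_v}\le z_u^2/d_u+z_v^2/d_v$ gives $\|N\|\le1$. Hence $\|B\|\le1$. At each $(x,y)$ we have $|H_{uv}|\le tN_{uv}$ for all $u,v$ and some $t<1$, so $\|H\|<1$.

(b) Take $B$ from the orientation bound. Then $\|H\|\le\rho\max_{u\leftrightarrow v}|h_{uv}|<1/(2\sqrt{\Delta-1})$.

(c) First let the features lie in $\mathbb R^k$. Choose $\varepsilon>0$ with

$$
\max_e\|\Theta_e\|_1\le\varepsilon<\frac{1}{16(\sqrt\Delta+1)^2}.
$$

For an edge $e=\{u,v\}$, ordered as in its representation $\langle\varphi_u,\Theta_e\varphi_v\rangle$, put $T_e=(\Theta_e/\varepsilon)\oplus1$. Then $\|T_e\|\le1$ and $\|T_e\|_1\le2$.

On $\bigoplus_v\mathbb R^{k+1}$, let $N_e$ have block $T_e$ in position $(u,v)$, block $-T_e^{\top}$ in position $(v,u)$, and zeros elsewhere. The matrix $M_e=\mathrm iN_e$ is Hermitian. Its absolute value satisfies $\operatorname{tr}|M_e|\le4$ and $|M_e|\preceq\Pi_e$, where $\Pi_e$ projects onto the blocks of $u$ and $v$. In particular, $\sum_e|M_e|\preceq\Delta I$.

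For independent fair signs $s_e$, put $Y_e=(|M_e|+s_eM_e)/\Delta\succeq0$. Split $I-\sum_e|M_e|/\Delta$ into equal deterministic pieces of trace at most $4/\Delta$, and add them to the list. The selection bound with $\delta=4/\Delta$ gives signs for which

$$
I+\Delta^{-1}\sum_es_eM_e\preceq(1+2/\sqrt\Delta)^2I.
$$

The spectrum of $\mathrm i$ times a real skew-symmetric matrix is symmetric about zero. Therefore

$$
\Big\|\sum_es_eN_e\Big\|\le4(\sqrt\Delta+1).
$$

After reordering coordinates, $\sum_es_eN_e=R\oplus B$. Here $B$ is the weighting with $B_{uv}=s_e$, and $R$ is skew-symmetric with $(u,v)$ block $s_e\Theta_e/\varepsilon$. Let $\Phi$ be block diagonal with the columns $\varphi_v$ as its blocks. Then $\|\Phi\|\le1$ and $H=\varepsilon\Phi^{\top}R\Phi$. Thus

$$
\|H\|\,\|B\|\le16\varepsilon(\sqrt\Delta+1)^2<1.
$$

For features in $\ell^2$, truncate to the first $k$ coordinates, which increases none of the norms. There are finitely many choices of signs, so one choice works for infinitely many $k$. Along these $k$ the truncated matrices $H$ converge entrywise, and the bound passes to the limit. $\Box$

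*Remark on finding the signs.* For rational finite matrices $\Theta_e$, signs can be found in polynomial time at the price of a larger constant. Given rational positive semidefinite Hermitian matrices $A_e$, the algorithm of [1, Appendix C], which extends [9], finds signs with

$$
\Big\|\sum_es_eA_e\Big\|\le16\Big\|\sum_e\operatorname{tr}(A_e)A_e\Big\|^{1/2}.
$$

Take $\varepsilon$ rational. Approximate $|M_e|$ from above by a rational $J_e$ with $|M_e|\preceq J_e\preceq2\Pi_e$ and $\operatorname{tr}J_e\le5$. Applying the algorithm to $A_e=(J_e+M_e)\oplus(J_e-M_e)$ gives $\|\sum_es_eM_e\|\le16\sqrt{30\Delta}$, so the radius is still of order $1/\Delta$. No other result here uses this remark.

**Proof of Proposition 5.** For the upper bound, take the stated binary marginals. Non-adjacent variables must be independent, so the covariance matrix is $I-\varepsilon\Gamma$. It is positive semidefinite only if $\varepsilon\le1/\rho$.

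For the lower bound we use the classical identity

$$
\mathbb E[\operatorname{sgn}g\,\operatorname{sgn}g']=\tfrac2\pi\arcsin r
$$

for standard jointly Gaussian variables with correlation $r$. As in Krivine's argument [15], we cancel the arcsine by applying a sine first.

Let $|h_{uv}|\le1/(4\pi\rho)$. Put $x^0=x$, and draw $x^1$ from $\prod_vP_v$. Define a symmetric matrix $\Sigma$, indexed by $V\times\{0,1\}$, with unit diagonal and

$$
\Sigma_{(u,i),(v,j)}=\sin\big(2\pi h_{uv}(x_u^i,x_v^j)\big)\qquad\text{for }u\leftrightarrow v.
$$

All other entries are zero. The off-diagonal part is dominated entrywise by $(2\rho)^{-1}\Gamma\otimes\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, which has norm one. Hence $\Sigma\succeq0$.

Given $x^1$, draw $g\sim N(0,\Sigma)$, and set

$$
\sigma_v=\tfrac12(\operatorname{sgn}g_{v,0}-\operatorname{sgn}g_{v,1}),\qquad
\widetilde W_A(x)=\mathbb E\prod_{v\in A}(1+\sigma_v)\ge0.
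$$

The expectation is over $x^1$ and $g$. We check (K1)–(K3) for $Q_A=\widetilde W_A\prod_{v\in A}p_v$.

The distribution of the coordinates of $g$ indexed by $A$ depends only on $x_A^0$ and $x_A^1$. This gives (K1). Given $x^1$, the coordinates in different districts of $\mathcal G_A$ are independent, and their distributions involve disjoint parts of $x^1$. This gives (K2). If $x_v^0$ is also drawn from $P_v$, then exchanging $(x_v^0,g_{v,0})$ with $(x_v^1,g_{v,1})$ preserves the joint distribution. The exchange negates $\sigma_v$ and fixes every other $\sigma_u$. This gives (K3).

By Proposition 2, $Q_V$ is Markov and has marginals $Q_A$. Finally, $\mathbb E\sigma_v=0$ and $|2\pi h_{uv}|\le1/2$, so for $u\leftrightarrow v$ the arcsine identity gives

$$
\widetilde W_{\{u,v\}}=1+\mathbb E\sum_{i,j\in\{0,1\}}(-1)^{i+j}h_{uv}(x_u^i,x_v^j)=1+h_{uv}(x_u,x_v).
$$

The last equality follows from (3). $\Box$

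## Appendix B – Binary Case: Relation to Other Parameterizations

A binary distribution on a bi-directed graph is determined by the Möbius parameters $q_A=P(X_A=0)$. In the complete parameterization [5], there is one free parameter for each connected set $A$. Assume that all $q_v>0$, and put $\eta_{uv}=q_{uv}/(q_uq_v)-1$.

Both the product (2) and our construction express every $q_A$ through the vertex and edge parameters. The product gives

$$
q_A=\prod_{v\in A}q_v\prod_{u\leftrightarrow v\text{ in }A}(1+\eta_{uv}).
$$

Proposition 3(e) gives instead

$$
q_A=\sqrt{\det(I-\bar H_AB_A)}\ \prod_{v\in A}q_v,\qquad \bar H_{uv}=\eta_{uv}/B_{uv}\ \text{ on edges}.
$$

The two formulas agree when every district of $\mathcal G_A$ has at most two vertices, as the Markov property requires. They differ in the values assigned to larger connected sets. Möbius inversion of the first formula is #P-hard by Proposition 1, while inversion of the second gives (1).

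In the matrix $M$ from the proof of Proposition 3, replace $H$ by $\bar H$ and multiply the row and column of each unprimed vertex $v$ by $q_v$. The Pfaffian becomes $q_A$. The random set $\{v:X_v=0\}$ is therefore a Pfaffian point process in the sense of [2]. Theorem 1 extends the tractability of these processes to arbitrary state spaces, nonparametric edge terms and arbitrary ADMGs.
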